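# Automatic Observability Investigation: Finding All Degenerate Motions of a Rational Estimation Model in Singly Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online calibration fails on degenerate motions. In visual-inertial odometry (VIO) these motions are found by hand, and the published lists have needed correction. Song, Richard and Olivares-Mendez asked whether the search can be automated. We prove that it can, for every noise-free continuous-time model with rational dynamics, rational outputs and semialgebraic constraints. In time singly exponential in the number of states and inputs, our algorithm computes a finite catalog of motions together with their linearized unobservable directions. Every point of the catalog lies on a degenerate motion. Every degenerate motion, even one with discontinuous inputs, lies in the catalog at almost every time. If the admissible set is compact and the inputs are Lipschitz, every nearly degenerate motion stays near the catalog, with a Hölder bound. Exponential cost is unavoidable under the exponential time hypothesis, and it is undecidable whether a degenerate motion of prescribed duration exists. The results are theoretical, and the algorithm has not been implemented.

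## I. Introduction

Visual-inertial systems often estimate their calibration while they operate. This works only if the motion makes the calibration observable. Robots follow roads, crop rows and survey lines, so a designer needs to know which motions fail and which degrees of freedom (DoF) are lost.

Early studies of IMU-camera calibration gave excitation conditions for observability [2], [3]. Later studies proposed lists of degenerate motions and verified a null vector for each [4], [5]. This method cannot show that a list is complete. Song et al. [1] found that these lists wrongly declare the extrinsic rotation observable on a straight line. They closed by asking for an automatic method that excludes such omissions. We study their question for general models:

***Given only the equations of a model, can an algorithm find all of its degenerate motions and their unobservable directions?***

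Existing observability tools treat generic inputs [7], or a motion constraint supplied by the user [6]. To discover the motions, one must solve real differential equations coupled with equations and inequalities. For analytic solutions, decidability of such systems goes back to Singer [8]. Gauthier and Kupka [9] related observability for measurable inputs to observability for analytic inputs, without an algorithm. The general bounds for differential elimination in [10] and for stratification in [11] are doubly exponential. Binyamini [12] proved singly exponential degree bounds over differentially closed fields, a setting with no inequalities and no distinction between real and complex solutions.

Our answer is summarized in Table I.

**Table I. Results for rational models with semialgebraic constraints.**

| Question | Finding | Statement |
|---|---|---|
| Can all degenerate motions be found? | Yes, locally and at almost every time, at singly exponential cost | Theorem 1 |
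| Does any degenerate motion exist? | In PSPACE, and ∃ℝ-hard | Theorems 1, 3 |
| Where are the nearly degenerate motions? | Hölder-close to the catalog, for a compact admissible set and Lipschitz inputs | Theorem 2 |
| Can a degenerate motion last a given time? | Undecidable | Theorem 3 |

The main device is to cut smooth approximating manifolds at successively coarser infinitesimal scales. This idea is taken from [12], and infinitesimal deformation is standard in real algebraic geometry [13]. The derivative bounds are in the spirit of Yomdin [14]. Our contribution is a set of real cuts whose limits are regular with respect to both the constraints and the dynamics. This gives the exact catalog and its robust version.

## II. Notation

### A. Degenerate motions

A *model* is

$$\dot x=f(x,u),\qquad y=h(x,u),\qquad (x,u)\in\Omega\subset\mathbb R^n\times\mathbb R^m. \tag{1}$$

The maps $f,h$ are rational with integer coefficients. The admissible set $\Omega$ is given by a Boolean combination of sign conditions on integer polynomials, and no denominator vanishes on it. Calibration parameters are static states.

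A *motion* is a pair $(x(t),u(t))\in\Omega$ on a compact interval of positive length, with $x$ Lipschitz, $u$ measurable, and $\dot x=f(x,u)$ almost everywhere (a.e.). Its values must lie in a compact set on which no denominator vanishes.

As in [1], [4], an *unobservable direction* is a solution of

$$\dot\xi=f_x\xi,\qquad h_x\xi=0\quad\text{a.e.}$$

Let $T$ be the identity, or the matrix that selects some static states. A motion is *$r$-degenerate* if the vectors $T\xi(t)$ span a space of dimension at least $r$. This dimension does not depend on $t$.

Fix $1\le r\le n$ and collect $r$ directions in a matrix $\Xi$. Put

$$z=(x,\Xi,u)\in\mathbb R^N,\qquad N=n+nr+m,\qquad Az=(x,\Xi),\qquad F(z)=(f,f_x\Xi),$$

$$V=\{z:\ (x,u)\in\Omega,\ \ h_x\Xi=0,\ \ \det((T\Xi)^\top T\Xi)>0\}.$$

The $r$-degenerate motions, with their directions, are the *solutions* of

$$\tfrac{d}{dt}Az=F(z),\qquad z\in V\quad\text{a.e.} \tag{2}$$

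Let $P_1,P_2,\dots$ be the polynomials describing $V$. Write $F=\tilde F/q$, with $\tilde F,q$ polynomial and $q\ne0$ on $V$.

The set $V$ is not yet an answer, since it may contain points through which no solution passes. Differentiation can be very slow to remove them. Take measured states with $\dot x_i=x_{i+1}^2$ for $i<p$, $\dot x_p=1$ and $\dot w=x_1\theta$, where $\theta$ is an unknown constant. No motion is degenerate, because $x_1\equiv0$ would force $x_p\equiv0$. Yet at the origin the first $2^{p-1}$ output derivatives do not depend on $\theta$.

### B. Motion primitives

For a submanifold $M\subset\mathbb R^N$, let $\Pi(z)$ be the orthogonal projector onto its tangent space at $z$. The *lift* of $M$ is $\{(z,\Pi(z)):z\in M\}$.

A *sheet* is a connected embedded $C^2$ submanifold on which the signs of all $P_i$ and the two numbers

$$\operatorname{rank}A\Pi,\qquad \operatorname{rank}[\,A\Pi\mid\tilde F\,] \tag{3}$$

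are constant. A sheet that meets $V$ therefore lies in $V$. A *primitive of type $(\rho,\mu)$* is a sheet in $V$ of dimension $\rho+\mu$ on which both ranks equal $\rho$.

### C. Complexity

Suppose the model has bit length $\ell$ and uses $s$ polynomials of degree at most $d$, with $d\ge2$. *Singly exponential time* means $\ell^{O(1)}(sd)^{(n+m)^{O(1)}}$.

We use Renegar's quantifier elimination theorem [15]. Consider a formula over $\mathbb R$ with a bounded number of quantifier blocks, $\nu$ variables, and $s'$ polynomials of degree at most $d'\ge2$. It has a quantifier-free equivalent whose degrees and number of polynomials are at most $(s'd')^{\nu^{O(1)}}$. For integer coefficients, this equivalent is computable in time polynomial in that bound and in the input length. The parallel time is polylogarithmic in these quantities, apart from evaluating the Boolean part of the formula.

## III. Observability Investigation for Degenerate Motions

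We first show that a primitive is a family of degenerate motions with $\rho$ free constants and $\mu$ free functions of time.

**Lemma 1.** *Let $M\subset V$ be a sheet and $z^*\in M$.*

*(a) If $M$ is a primitive, it has $C^2$ coordinates $(a,w)\in\mathbb R^\rho\times\mathbb R^\mu$ near $z^*$ in which (2) reads*

$$\dot a=\Gamma(a,w), \tag{4}$$

*with $\Gamma$ of class $C^1$ and no equation for $w$. In particular, a $C^2$ solution in $M$ passes through $z^*$.*

*(b) Otherwise there is a $C^2$ function $\varphi$ near $Az^*$ such that $\varphi(Az)=0$ for $z\in M$ near $z^*$, and $\nabla\varphi(Az^*)\cdot F(z^*)\neq0$. Every solution spends a set of times of measure zero in $M$.*

*Proof.* The constant rank theorem gives coordinates $(a,w)$ on $M$ with $Az=\sigma(a)$, where $\sigma$ is a $C^2$ embedding.

In case (a), $F$ lies in the range of $D\sigma$. Thus $F=D\sigma\,\Gamma$ for a unique $C^1$ map $\Gamma$, which gives (4). A constant $w$ gives a $C^2$ solution.

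In case (b), $F(z^*)$ is not tangent to the image of $\sigma$, so one of the local defining functions of that image serves as $\varphi$. Choose a neighborhood $M'$ of $z^*$ in $M$ on which $\varphi\circ A=0$ and $\nabla\varphi\cdot F\ne0$.

For a solution $z$, consider the set $\{t:z(t)\in M'\}$. At a non-isolated point of this set where the differential equation holds, the derivative of $\varphi(Az(t))$ would be both zero and nonzero. Hence the set is null. Countably many such $M'$ cover $M$. ∎

It remains to cover $\mathbb R^N$ by sheets efficiently. We use the scales

$$\varepsilon_j(\lambda)=\exp(-\lambda^{N+2-j}),\qquad j=1,\dots,N+1.$$

Each is much smaller than every power of the next. *Eventually* means for all sufficiently large $\lambda$.

**Lemma 2.** *Let $\Psi(e_1,\dots,e_{k+1})$ be a first-order formula over $\mathbb R$, with $k\le N$.*

*(a) The truth value of $\Psi(\varepsilon_1,\dots,\varepsilon_{k+1})$ is eventually constant.*

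*(b) It is eventually true if and only if, for every sufficiently small fixed $\eta>0$, the statement $\Psi(\varepsilon_1,\dots,\varepsilon_k,\eta)$ is eventually true.*

*(c) It is eventually false if $\Psi$ defines a set of measure zero.*

*Proof.* After quantifier elimination, only signs of polynomials matter. Order the monomials of a nonzero polynomial by increasing exponent of $e_1$, then of $e_2$, and so on. In both limiting procedures of (b), the sign of the polynomial is that of its first nonzero coefficient. This proves (a) and (b). A semialgebraic null set lies in the zero set of a nonzero polynomial, which proves (c). ∎

### A. A tree of smooth manifolds

A node $\alpha$ of depth $k$ carries polynomials $Q=(Q_1,\dots,Q_k)$ in $(z,e_1,\dots,e_k)$. Define

$$X_\alpha(\lambda)=\{z:Q(z,\varepsilon(\lambda))=0\},\qquad J=\partial Q/\partial z,$$

$$\Delta=\det JJ^\top,\qquad \Pi=\mathrm{Id}-J^\top(JJ^\top)^{-1}J.$$

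The root has $k=0$, $X=\mathbb R^N$ and $\Delta=1$.

For a set $I$ of $N-k$ coordinates, let $\Delta_I$ be the minor of $J$ on the other $k$ columns. Where $\Delta_I\neq0$, the set $X_\alpha$ is locally the graph of a map $\psi(z_I)$. Implicit differentiation gives polynomials $R_{I\beta l}$ such that

$$\partial^\beta\psi_l=R_{I\beta l}/\Delta_I^{2|\beta|-1}.$$

The *tests* of the node are the following nonnegative functions:

1. $m_I=\Delta_I^2/\Delta$, for every $I$;
2. $R_{I\beta l}^2/\Delta^{2|\beta|-1}=m_I^{2|\beta|-1}(\partial^\beta\psi_l)^2$, for every $I$, $l$ and $|\beta|\in\{2,3\}$;
3. $P_i^2$, for every $i$;
4. the sum of squares of the $j\times j$ minors, for every $j\le N$ and each matrix in (3).

Each test has the form $g=H/\Delta^c$ with $H$ polynomial. It produces two children, obtained by appending

$$Q_{k+1}=H-e_{k+1}\Delta^c\qquad\text{or}\qquad Q_{k+1}=e_{k+1}H-\Delta^c.$$

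These cut $X_\alpha$ at $g=\varepsilon_{k+1}$ and at $g=1/\varepsilon_{k+1}$.

**Lemma 3.** *For every node, $\Delta>0$ on $X_\alpha(\lambda)$ eventually. Thus $X_\alpha(\lambda)$ is a smooth manifold of codimension $k$, closed in $\mathbb R^N$, and it is empty at depth $N+1$.*

*Proof.* Assume the claim for a node of depth $k$, and fix a test $g$. Consider the positive parameters $(e_1,\dots,e_{k+1})$ for which $\Delta>0$ on $\{Q=0\}$ and one of $e_{k+1}^{\pm1}$ is a critical value of $g$ on that manifold. They form a semialgebraic set, which is null by the theorems of Sard and Fubini. By Lemma 2(c) it is eventually avoided.

At a point of the child, the restriction of $dQ_{k+1}$ to $\ker J$ is a nonzero multiple of the restriction of $dg$, so it is nonzero. The $k+1$ gradients are therefore independent. ∎

Let $\hat Y_\alpha$ be the set of limits of $(z_i,\Pi(z_i))$ with $z_i\in X_\alpha(\lambda_i)$ and $\lambda_i\to\infty$. By Lemma 2(a), a point that is such a limit along one sequence $\lambda_i$ is a limit along every sequence.

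Let $\hat S_k$ be the union of the $\hat Y_\alpha$ of depth $k$, and let $S_k$ be its projection to $\mathbb R^N$. Since the projectors form a compact set, we obtain closed sets

$$\mathbb R^N=S_0\supset S_1\supset\dots\supset S_N\supset S_{N+1}=\emptyset.$$

### B. The limits consist of sheets

**Lemma 4.** *Let $z^*\in S_k\setminus S_{k+1}$. There are finitely many sheets of dimension $N-k$ through $z^*$, contained in $S_k\setminus S_{k+1}$, whose lifts lie in $\hat S_k$ and cover $\hat S_k$ over a neighborhood of $z^*$.*

*Proof.* It suffices to treat one node $\alpha$ of depth $k$. Write $X=X_\alpha(\lambda)$. Choose a ball $B=B(z^*,b)$ whose closure misses $S_{k+1}$. Eventually no child of $\alpha$ meets $B$. Lemma 2(b) then gives $\eta_0>0$ with this property:

> (∗) For every fixed $\eta\in(0,\eta_0)$, eventually no test takes the value $\eta$ or $1/\eta$ on $X\cap B$.

*Step 1: graphs of fixed size.* Fix $\eta<\min(\eta_0,2^{-N})$ and put $\delta=b\sqrt\eta/8$. Let $z\in X\cap B(z^*,\delta)$. The Cauchy–Binet formula gives $\sum_Im_I=1$, so $m_I(z)>\eta$ for some $I$. By (∗), $m_I>\eta$ on the whole component of $X\cap B$ that contains $z$. Since

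$$m_I=1/\det(\mathrm{Id}+D\psi\,D\psi^\top),$$

every tangent vector $v$ of this component satisfies $|v|\le\eta^{-1/2}|v_I|$.

Starting at $z$, lift to $X$ the straight segments from $z_I$ of length less than $3\delta$. The lifted paths have length less than $3b/8$, so they stay in the compact set $X\cap\bar B(z^*,b/2)$. Hence they exist to the end, and they depend smoothly on the endpoint of the segment. It follows that $z$ lies on a smooth graph in $X\cap\bar B(z^*,b/2)$ over the fixed ball $U_I=B(z_I^*,2\delta)$.

Two such graphs over $U_I$ coincide if they meet. Each contains a nonsingular solution of $Q=0$, $z_I=z_I^*$. By Bézout's theorem, their number is bounded independently of $\lambda$.

*Step 2: derivative bounds.* The graph maps $\psi$ and their first derivatives are uniformly bounded. Fix $l$ and $|\beta|\in\{2,3\}$. The finite difference of $\psi_l$ of order $\beta$ at $z_I^*$, with step $\delta/4$, equals $(\delta/4)^{|\beta|}\partial^\beta\psi_l$ at some point of $U_I$. At that point the corresponding test of kind 2 is at most a constant $c_0$, independent of $\lambda$ and of the graph.

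Choose $\eta'<\eta_0$ with $1/\eta'>c_0$. By (∗) and connectedness, this test is eventually below $1/\eta'$ on the whole graph. Therefore

$$|\partial^\beta\psi_l|^2\le\eta^{-5}/\eta'\quad\text{on }U_I.$$

*Step 3: passage to the limit.* By the Arzelà–Ascoli theorem, there is a sequence $\lambda_i\to\infty$ along which the number of graphs over each $U_I$ is constant and every graph converges in $C^2$. The limit graphs lie in $B$, and their lifts lie in $\hat Y_\alpha$.

Every point of $\hat Y_\alpha$ over $B(z^*,\delta)$ is a limit along this same sequence, so it belongs to one of these lifts. Discard the limit graphs that miss $z^*$, and shrink the neighborhood accordingly.

*Step 4: constant signs and ranks.* Tests of kinds 3 and 4 are continuous functions of $(z,\Pi)$. Suppose that one of them is zero at one point of a limit graph and positive at another. On the approximating graphs it then takes some fixed value in $(0,\eta_0)$ for all large $i$. This contradicts (∗).

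Each of these tests therefore vanishes everywhere or nowhere on the limit graph. The graph is connected, so it is a sheet. ∎

### C. The catalog

For $\rho+\mu\le N$, put $k=N-\rho-\mu$ and define

$$C_{\rho,\mu}=\{z\in V\setminus S_{k+1}:\ \text{both ranks (3) equal }\rho\text{ for some }(z,\Pi)\in\hat S_k\}. \tag{5}$$

The *catalog* is this finite list of sets. We write $C$ for their union.

**Theorem 1.** *For every model (1) and all $T$ and $r$ as in Section II, the following hold.*

*(a) Near each of its points, $C_{\rho,\mu}$ is a finite union of primitives of type $(\rho,\mu)$. Every $(x,\Xi,u)\in C$ lies on an $r$-degenerate motion whose unobservable directions include the columns of $\Xi$.*

*(b) A motion is $r$-degenerate if and only if some solution of $\dot\Xi=f_x\Xi$ satisfies $(x,\Xi,u)(t)\in C$ a.e. Every $\Xi$ with unobservable columns and $\operatorname{rank}T\Xi=r$ does so.*

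*(c) Quantifier-free descriptions of all $C_{\rho,\mu}$ can be computed in singly exponential time. The existence of an $r$-degenerate motion can be decided in that time, and also in polynomial space.*

*Proof.* By (5), a sheet from Lemma 4 lies in $C_{\rho,\mu}$ whenever it is a primitive of that type. Conversely, a pair $(z,\Pi)$ as in (5) belongs to the lift of one of these sheets. Signs and ranks are constant on that sheet, so it is a primitive of type $(\rho,\mu)$. Together with Lemma 1(a), this proves (a).

By Lemma 4, countably many of these sheets cover $\mathbb R^N=\bigcup_k(S_k\setminus S_{k+1})$. By Lemma 1(b), a solution of (2) spends zero time in those that are not primitives. Thus it lies in $C$ a.e. The converse holds because $C\subset V$. This proves (b).

Hence an $r$-degenerate motion exists exactly when $C\ne\emptyset$. The cost bounds in (c) are proved in the Supplementary Material. ∎

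**Remark (the catalog is natural).** By (a) and (b), $\bar C$ is the smallest closed set containing all continuous solutions of (2). It does not depend on the construction.

**Remark (a test on the motion alone).** Let $T=\mathrm{Id}$. Append $u,\dots,u^{(n-2)}$ as measured states, with $u^{(n-1)}$ as the input, and eliminate $\Xi$ from the catalog. An analytic motion is $r$-degenerate exactly when $(x,u,\dots,u^{(n-1)})$ lies a.e. in the resulting set. Necessity is (b). For sufficiency, (a) shows that the observability matrix with $n$ block rows has rank at most $n-r$ on this set. Along an analytic motion, the generic rank of that matrix is the codimension of the unobservable subspace [16].

**Remark (finite ambiguities).** The proofs use only the form of (2). They also apply to two copies $x,x'$ of the model with a common input, equal outputs and $Tx\ne Tx'$. The same algorithm therefore catalogs exactly indistinguishable pairs, without linearization.

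## IV. Observability Investigation for Nearly Degenerate Motions

A vehicle never drives exactly straight, yet the highway experiments of [1] show the effects of degeneracy. We now prove that poor observability can occur only near the catalog. Write $\operatorname{dist}_1=\min(1,\operatorname{dist})$, with value 1 for the empty set. Empty suprema are zero.

**Lemma 5.** *Let $\omega:(0,1)\to[0,1]$ tend to zero at zero. Suppose its graph is defined by a formula with real coefficients, boundedly many quantifier blocks and $N^{O(1)}$ variables, whose degrees and number of polynomials are at most $(sd)^{N^{O(1)}}$. Then $\omega(\tau)\le c\tau^\gamma$ for some $c$. The exponent satisfies $1/\gamma\le(sd)^{N^{O(1)}}$ and does not depend on the coefficients.*

*Proof.* The graph has empty interior. By quantifier elimination, it lies in the zero set of a nonzero polynomial of degree at most some $D=(sd)^{N^{O(1)}}$. By the Newton–Puiseux theorem, $\omega$ either vanishes near zero or has a positive rational leading exponent with denominator at most $D$. Take $\gamma=1/D$. ∎

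**Theorem 2.** *Assume that $\Omega$ is compact. There is $\kappa>0$ with $1/\kappa\le(sd)^{(n+m)^{O(1)}}$, and for every $L$ there is a constant $c$, such that the following holds. Take any motion on $[0,1]$ with $L$-Lipschitz input. Let $\dot\Xi=f_x\Xi$, where $|\Xi(0)|\le L$ and $T\Xi(0)$ has orthonormal columns. Then*

$$\max_{t\in[0,1]}\operatorname{dist}_1\big((x,\Xi,u)(t),\,C\big)\le c\,\mathcal E^{\kappa},\qquad \mathcal E=\int_0^1|h_x\Xi|^2dt.$$

*Proof.* All constants depend only on the model and on $L$. By Gronwall's inequality there is $R$ such that $z(t)$ is $R$-Lipschitz and stays in the compact set

$$K=\{z:\ (x,u)\in\Omega,\ \ |\Xi|\le R,\ \ \det((T\Xi)^\top T\Xi)\ge1/R\}.$$

Define closed sets and distances by

$$Z_k=(S_k\cap V\cap K)\cup\bar C,\qquad \delta_k=\max_t\operatorname{dist}_1(z(t),Z_k).$$

The Supplementary Material shows that $S_k$ and $C$, and hence $Z_k$, have descriptions of the size allowed in Lemma 5. We must bound $\delta_{N+1}$.

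*Initial bound.* Along the motion, $h_x\Xi$ is uniformly bounded and Lipschitz, so $\max_t|h_x\Xi|\le c\mathcal E^{1/3}$. Consider the supremum of $\operatorname{dist}_1(z,V\cap K)$ over those $z\in K$ at which all entries of $h_x\Xi$ have modulus at most $\tau$. By compactness it tends to zero with $\tau$. Lemma 5 gives

$$\delta_0\le c\mathcal E^{\gamma/3}.$$

*Inductive bound.* We claim that $\delta_{k+1}\le c\delta_k^{\gamma/2}$. We may assume $\delta_k<1/4$. Take $\tau\in(0,1/2)$ with $\tau^2\ge\delta_k$, and any $t_0\in[0,1]$.

One of the intervals $t_0\pm[0,\tau]$ lies in $[0,1]$, and $F(z(t))$ is uniformly Lipschitz. Hence, for that sign and a fixed $c_1$, the point $z=z(t_0)$ satisfies

$$\forall t\in[0,\tau]\ \ \exists z'\in Z_k:\quad |z'-z|\le c_1\tau,\quad |Az'-(Az\pm tF(z))|\le c_1\tau^2. \tag{6}$$

Let $\Lambda_\tau$ be the set of $z\in K$ that satisfy (6) for at least one sign. Put

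$$\omega(\tau)=\sup_{z\in\Lambda_\tau}\operatorname{dist}_1(z,Z_{k+1}).$$

We show that $\omega(\tau)\to0$. Otherwise there are $\tau_i\to0$ and $z_i\in\Lambda_{\tau_i}$ converging to a point $z^*\in Z_k\setminus Z_{k+1}$. Then $z^*\in V\cap S_k$, while $z^*\notin S_{k+1}\cup\bar C$.

By Lemma 4, finitely many sheets through $z^*$ cover $Z_k$ near $z^*$. They lie in $V$, and none is a primitive because $z^*\notin C$. Let $\varphi_1,\dots,\varphi_p$ be their functions from Lemma 1(b). For large $i$, (6) implies that every $t\in[0,\tau_i]$ satisfies

$$|\varphi_j(Az_i\pm tF(z_i))|\le c\tau_i^2\quad\text{for some }j.$$

Each of these functions of $t$ has derivative bounded away from zero. So each inequality holds on a set of length $O(\tau_i^2)$. Finitely many such sets cannot cover $[0,\tau_i]$ for large $i$, a contradiction.

Lemma 5 now gives $\delta_{k+1}\le\omega(\tau)\le c\tau^\gamma$. Letting $\tau$ decrease to $\sqrt{\delta_k}$ proves the claim. The theorem follows with $\kappa=(\gamma/3)(\gamma/2)^{N+1}$. ∎

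**Remark (an excitation bound).** Let $T=\mathrm{Id}$, and let $W$ be the observability Gramian on $[0,1]$. Take the columns of $\Xi(0)$ to be eigenvectors for its $r$ smallest eigenvalues. Under the assumptions of Theorem 2, the $r$-th smallest eigenvalue satisfies

$$\lambda_r(W)\ge c'\max_t\operatorname{dist}_1\big((x,u)(t),\,C'\big)^{1/\kappa},$$

where $c'>0$ and $C'$ is the projection of $C$ that forgets $\Xi$. Moving away from the catalog thus guarantees a definite amount of information.

**Remark (the hypotheses).** Some regularity of the input is needed. For $\dot y=u\theta$, only $u=0$ is degenerate, yet $u=\sin\nu t$ gives $\mathcal E=O(\nu^{-2})$. Also, the theorem gives closeness to the catalog at each time. It does not assert closeness to a single degenerate motion over the whole interval.

## V. Results

### A. Comments on results in [1]

Both configurations of [1] are models of the form (1). The IMU state obeys

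$$\dot{\mathbf q}=\tfrac12\mathbf q\otimes(0,\omega_m-b_g),\qquad \dot v=R(\mathbf q)(a_m-b_a)+g,\qquad \dot p=v.$$

The biases, the extrinsic quaternion $\mathbf q_c$ and the features $p_f$ are static. Each feature contributes the perspective projection of

$$R(\mathbf q_c)R(\mathbf q)^\top(p_f-p)+{}^Cp_I.$$

The set $\Omega$ imposes unit quaternions and positive depths. The extra outputs $|\mathbf q|^2$ and $|\mathbf q_c|^2$ keep perturbations tangent to the unit spheres. Known constants such as $g$ and ${}^Cp_I$ enter as measured static states. Global-pose aiding adds the output $(\mathbf q,p)$. Polynomial vehicle constraints, such as no side slip, can be added to $\Omega$.

Let $T$ select $\mathbf q_c$. The straight-line null vector $N_1$ of [1] gives solutions of (2) with $r=1$ in both configurations. It counts as one DoF even when its roll, pitch and yaw components are all nonzero. The constant-velocity null space $N_2$ gives solutions with $r=3$ in pure VIO. Theorem 1 covers these solutions and all the others.

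The cost need not grow with the scene.

**Lemma 6.** *In either configuration, suppose that at least 18 features are visible throughout a motion. The motion is $r$-degenerate for $\mathbf q_c$ if and only if it is so for every sub-scene of 18 features.*

*Proof.* The initial perturbations of the IMU state and of the extrinsic rotation form a space of dimension 18. Let $\mathcal N_i$ consist of those that some perturbation of feature $i$ completes to an unobservable direction for that feature and for the global pose, if it is measured.

Features enter neither the dynamics nor each other's outputs. The number of unobservable DoF is therefore $\dim T(\bigcap_i\mathcal N_i)$. A strictly decreasing chain of subspaces has at most 18 steps, so some 18 features already give the full intersection. Every other sub-scene gives an intersection that contains it. ∎

Thus, for each $r$, one catalog of fixed size serves all larger scenes.

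### B. Limits of automatic methods

The class ∃ℝ consists of the problems reducible in polynomial time to real solvability of polynomial systems. It contains NP.

**Theorem 3.** *The following hold even for $\Omega=\mathbb R^{n+m}$, $T=\mathrm{Id}$ and $r=1$.*

*(a) Deciding whether a bilinear model has a degenerate motion is ∃ℝ-hard. Under the exponential time hypothesis, it cannot be done in time $2^{o(n+m)}\ell^{O(1)}$.*

*(b) It is undecidable whether a polynomial model has a degenerate motion on $[0,7]$.*

*Proof.* (a) Solvability of quadratic systems

$$p_j(a)=c_j+\sum_ic_{ji}a_i+\sum_{i,l}c_{jil}a_ia_l=0,\qquad a\in\mathbb R^m,$$

is ∃ℝ-complete [17]. Take static states $\theta_0,\dots,\theta_m$ and measured states $v,w$ with

$$\dot v_i=\theta_i-u_i\theta_0,\qquad \dot w_j=c_j\theta_0+\sum_ic_{ji}\theta_i+\sum_{i,l}c_{jil}u_i\theta_l.$$

The model is linear in the state, so perturbations obey the same equations. A nonzero unobservable direction has $v=w=0$, and hence $\theta_i=u_i\theta_0$ a.e. This forces $\theta_0\ne0$. The input is then a.e. a constant $a$ with all $p_j(a)=0$. Conversely, each root $a$ gives a degenerate motion.

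A 3-SAT instance with $\nu$ variables and $O(\nu)$ clauses becomes a quadratic system with $O(\nu)$ equations and unknowns. The time bound follows from the sparsification lemma [18].

(b) We encode integers by frequencies, a device that goes back at least to Adler [19]. Let $P$ be an integer polynomial in $a_1,\dots,a_m$, and put $a_0=1$. Take measured states with

$$\dot a_i=0\ \ (1\le i\le m),\qquad \dot c_i=-a_is_i,\quad \dot s_i=a_ic_i\ \ (0\le i\le m),\qquad \dot w=G\theta.$$

Here $\theta$ is static and unmeasured, and

$$G=P(a)^2+\sum_{i=0}^m(c_i^2+s_i^2-1)^2+\sum_{i=1}^m(s_i-u_is_0)^2.$$

An unobservable direction can perturb only $\theta$. So a motion is degenerate exactly when $G=0$ a.e.

On such a motion, $s_i=\sin(a_it+\phi_i)$. By continuity, $|s_i|\le\|u\|_\infty|s_0|$ at all times. The interval $[0,7]$ contains two zeros of $s_0$ at distance $\pi$. Every $s_i$ vanishes at both, so every $a_i$ is an integer, and $P(a)=0$.

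Conversely, an integer root of $P$ gives a degenerate motion with $s_i=\sin a_it$ and the analytic inputs $u_i=\sin(a_it)/\sin t$. The existence of an integer root is undecidable [20]. ∎

## VI. Conclusion

The question raised in [1] has a positive answer for all rational continuous-time models with semialgebraic constraints. A catalog computable in singly exponential time describes their degenerate motions and unobservable directions at almost every time. With a compact admissible set and Lipschitz inputs, it also locates all nearly degenerate motions. Theorem 3 shows that the exponential cost is unavoidable under the exponential time hypothesis, and that no algorithm can also decide how long such motions can last.

The constants in our construction are large, and we do not claim that it is practical at the size of a full VIO model. Different parts of the catalog may also overlap. Two questions remain open. Can rigid-body structure make the search practical? Where between ∃ℝ and PSPACE does the existence problem lie?

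## Supplementary Material: Proof of Theorem 1(c)

**Size of the tree.** The polynomials $P_i$ and $\tilde F$ have degree at most some $D_0=N^{O(1)}d$, and there are $sN^{O(1)}$ of them. Suppose that the polynomials $Q$ at a node have degree at most $D\ge D_0$. Then

$$\deg\Delta_I\le ND,\qquad \deg\Delta,\ \deg(\Delta\Pi)\le2ND,\qquad \deg R_{I\beta l}\le5ND.$$

The minors of $\Delta\cdot[A\Pi\mid\tilde F]$ have degree at most $3N^2D$. Hence every child polynomial has degree at most $11N^2D$. All degrees down to depth $N$ are therefore at most $(11N^2)^ND_0$.

Each level multiplies the degree by a polynomial factor instead of raising it to a power. This is because no variable is eliminated while the tree is built.

Likewise, the logarithm of the sum of the absolute values of the coefficients is multiplied at each level by $O(N^2)$, with an additive term $N^{O(1)}\log D$. Each node has at most $s\,2^{O(N)}$ children, and each polynomial has at most $2N$ variables. The whole tree is thus computed in singly exponential time.

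**Computing the limits.** For a node of depth $k\le N$, consider the formula

$$\exists z'\quad Q(z',e)=0,\qquad |z'-z|^2+|\Pi(z')-\Pi|^2<e_{k+1},$$

with the inequality multiplied by $\Delta^2$. By Lemmas 2(b) and 3, $(z,\Pi)\in\hat Y_\alpha$ exactly when this formula is eventually true at $e=\varepsilon(\lambda)$.

Eliminate $z'$, keeping $z,\Pi,e$ free. Expand each resulting polynomial in $e$. By the proof of Lemma 2, its eventual sign is the sign of its first coefficient that does not vanish at $(z,\Pi)$, or zero if there is none. Substituting these conditions gives a quantifier-free description of $\hat Y_\alpha$.

A second elimination gives the sets $S_k$, and a third gives the sets (5). One more decides whether $C$ is empty. Each elimination has one quantifier block and $O(N^2)$ variables, and only four are composed. By [15], the total time is singly exponential, and all descriptions have degrees and number of polynomials at most $(sd)^{N^{O(1)}}$.

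**Polynomial space.** All these objects have dense size $2^{\ell^{O(1)}}$. Each of the $N$ levels of the tree needs a bounded number of rounds of sums, products, derivatives and determinants. These operations have uniform circuits of depth polylogarithmic in the dense size. The same holds for coefficient extraction and, by [15], for the four eliminations. The Boolean formulas involved can be evaluated in depth $\ell^{O(1)}$.

The decision is therefore made by uniform circuits of polynomial depth. Such circuits can be evaluated in polynomial space [21]. ∎
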